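# Reducing Disagreement Among Parallel Servers via Client Assignment: Nearly Tight Bounds on Vertex-Transitive Overlays

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Parallel Federated Learning (PFL), $M$ parameter servers (PSes) share the clients and gossip over an overlay. The analysis of P-FedAvg charges $G^2/p^2$ for disagreement among PSes, where $G$ bounds the gradients and $p$ is the consensus rate. We study how far this charge can be lowered by choosing which clients each PS serves. Suppose that there are $Mn$ equally weighted clients with $n\ge4$, that each PS serves between $n/2$ and $3n/2$ of them, and that any client may join any PS. Suppose also that the client gradients at the optimum are known and span at most $d\le Mn$ dimensions. For every vertex-transitive mixing matrix, we determine the smallest disagreement that can be guaranteed, within a factor $O(\log M)$. On the ring it is $\Theta(G^2dM^2/n^2)$ instead of $\Theta(G^2M^4)$. On the 2d-torus with $n\ge128\ln(12M)$, it is $\Theta(G^2d/n^2)$ instead of $\Theta(G^2M^2)$, so the dependence on $M$ disappears. In contrast, an overlay whose eigenvalues have the same order as those of the torus needs an extra factor $\log M$ when $32\ln(Mn)\le d\le n$. For smooth and strongly convex losses, the same quantity replaces $G^2/p^2$ in a convergence bound for P-FedAvg.**

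***Index Terms*— Parallel federated learning, client assignment, lower bound, discrepancy, network topology.**

## I. Introduction

Federated Learning (FL) trains a model on data that never leave the clients [2]. As the population grows, a single parameter server (PS) cannot keep up with the traffic. Liu *et al.* [1] therefore proposed Parallel FL (PFL) and its algorithm P-FedAvg. Each of $M$ PSes runs a round of FedAvg with its own clients and then mixes its model with those of its neighbors.

The price is that the PSes disagree. In [1], this produces the *Convergence to Consensus* (C2C) term $E^2G^2/p^2$, where $E$ is the number of local iterations. The term grows like $M^2$ on the 2d-torus, which [1] recommends, and like $M^4$ on the ring. The factor $1/p^2$ persists in refined analyses of decentralized SGD [3], [4].

However, PFL has a freedom that flat decentralized learning lacks. A PS owns no data, so its loss is determined by the clients attached to it. The partition of the clients is taken as given in [1]. Treating it as a design variable raises three questions: *1) Which property of the partition governs the disagreement? 2) How small can the best partition make it? 3) Is the answer determined by the order of the overlay's eigenvalues?*

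In this paper, we answer the first question with a coefficient that replaces $G^2/p^2$ in the convergence bound and gives the exact disagreement at small learning rates. For vertex-transitive overlays, we prove a lower bound on this coefficient that holds for all roughly balanced partitions, and an upper bound within $O(\log M)$ of it.

Our main result closes this gap on the 2d-torus when each PS has $\Omega(\log M)$ clients. The optimal coefficient is then of order $G^2d/n^2$ for every $M$, where $n$ is the average number of clients per PS and $d$ is the rank of their gradients. For $d\le n$, this is the same order as on the complete graph. We also give an overlay with eigenvalues of the same order on which the logarithm is necessary for a range of $d$.

The upper bounds assume that any client can reach any PS and that the client gradients at the optimum, or a linear proxy for them, are known. The lower bounds concern the models held by the PSes, rather than their virtual average.

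Sec. II reviews earlier work and Sec. III sets up the model. Convergence is analyzed in Sec. IV and the general bounds are proved in Sec. V. Specific topologies are studied in Sec. VI, and Sec. VII concludes.

## II. Related Work

### A. Topology and Heterogeneity

Koloskova *et al.* [3] bounded the effect of heterogeneity $\zeta^2$ by a multiple of $\zeta^2/p^2$. Takezawa *et al.* [4] refined the noise term using the whole spectrum, but kept the factor $1/p^2$ in the heterogeneity term. The leading-order bias and the interaction of data with the spectrum were studied in [5], [6]. Le Bars *et al.* [7] and Dandi *et al.* [8] adapted the mixing matrix to fixed data. Sec. IV follows this line of work, and its noise quantity $\mathcal T$ is the one introduced in [4].

### B. Client Assignment

For hierarchical FL with a cloud server, Mhaisen *et al.* [9] assigned users to edge servers so as to equalize class distributions, and Wang *et al.* [10] analyzed random grouping. Neither setting has gossip among servers. Lu *et al.* [11] used vector balancing to order samples in time.

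### C. Discrepancy

Our rounding lemma adapts iterated rounding [12], [13]. Brownian rounding comes from [14], and nearly isotropic increments with their concentration argument come from [15]. Correlation matrices with a prescribed null space were built in [16] by solving a Hadamard-square system, and we use a regularized form of that idea. Our heat-kernel lower bound follows the proof of Montgomery-type lemmas [17].

These works do not treat the placement of clients on a fixed gossip overlay. To our knowledge, the minimax bounds below and the random placement in Lemma 2 are new.

## III. System Model

### A. PFL With a Chosen Assignment

There are $M\ge2$ PSes and $N=Mn$ clients, where $n\ge4$ is an integer. The objective is $f=\frac1N\sum_jf_j$, with minimizer $\mathbf x^*$. An *assignment* $\pi$ partitions the clients into sets $\mathcal N_1,\dots,\mathcal N_M$ of sizes $N_i$. It is *admissible* if $n/2\le N_i\le3n/2$ for all $i$.

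In one round of P-FedAvg, PS $i$ sends its model $\mathbf x_i$ to its selected clients. Each runs $E$ SGD steps on $(N_i/n)f_j$, which is the rescaling in [1, Eq. (2)]. The PS averages the results into $\mathbf v_i$. Writing models as columns, the PSes then set $\mathbf X=\mathbf V\mathbf W$.

We consider two modes. In the *partial participation mode*, each PS draws $K$ of its clients with replacement, and all runs are independent. In the *deterministic mode*, all clients participate and use exact gradients.

The mixing matrix $\mathbf W$ is symmetric, nonnegative and stochastic. With $\mathbf J=\mathbf 1\mathbf 1^T/M$, we assume $p=1-\|\mathbf W-\mathbf J\|_2^2>0$. Let $\gamma_1\le\dots\le\gamma_{M-1}$ be the nonzero eigenvalues of $\mathbf I-\mathbf W$, with orthonormal eigenvectors $\boldsymbol\phi_k$. Let $\mathbf Q$ be the pseudoinverse of $\mathbf I-\mathbf W$.

We call $\mathbf W$ *vertex-transitive* if it is invariant under a transitive group of permutations. Every function of $\mathbf W$ then has a constant diagonal. Throughout, $C$ denotes an absolute constant that may change between occurrences.

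### B. The C2C Coefficient

Put $\mathbf g_j=\nabla f_j(\mathbf x^*)$, so that $\sum_j\mathbf g_j=0$. Let $\mathbf S$ be the matrix whose $i$-th column is $\sum_{j\in\mathcal N_i}\mathbf g_j$.

*Definition 1: The C2C coefficient of an assignment is*

$$\mathcal C(\pi)=\frac{1}{Mn^2}\|\mathbf S\mathbf Q\|_F^2. \tag{1}$$

*For $1\le d\le N$, let $\mathcal C^*=\sup_{\mathbf g}\min_\pi\mathcal C(\pi)$. The minimum is over admissible assignments. The supremum is over zero-sum families with $\|\mathbf g_j\|\le G$ that span at most $d$ dimensions.*

Every such family occurs, for example with $f_j(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\langle\mathbf g_j,\mathbf x\rangle$. Since $\gamma_1\ge p/2$, every admissible assignment of such a family has $\mathcal C(\pi)\le9G^2/p^2$, which is the order used in [1].

## IV. Convergence Analysis

### A. Assumptions

*Assumption 1: Each $f_j$ is $L$-smooth and $\mu$-strongly convex.*

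*Assumption 2: Stochastic gradients are unbiased. Along the local run that any client would perform from the model of its PS, the stochastic gradients of $f_j$ have second moment at most $G^2$.*

### B. Convergence Rates

Let $\sigma^2=9G^2/(4K)$ in the partial participation mode and $\sigma=0$ in the deterministic mode. Define

$$\mathcal T=\frac1M\sum_k\frac{(1-\gamma_k)^2}{1-(1-\gamma_k)^2}.$$

*Theorem 1: Let Assumptions 1 and 2 hold, let $\pi$ be admissible, and start all PSes at $\mathbf x_0$. Use a constant learning rate $\eta$ with $\alpha:=\eta E\le2/(3L)$. After $T/E$ rounds,*

$$\begin{aligned}\frac1M\sum_i\mathbb E\|\mathbf x_i-\mathbf x^*\|^2\le{}&2e^{-\mu\eta T/2}\|\mathbf x_0-\mathbf x^*\|^2+\frac{4\alpha\sigma^2}{\mu M}\\&+\frac{CL^2}{\mu^2}\Big(\eta^2(E-1)^2G^2+\alpha^2\mathcal C(\pi)+\alpha^2\sigma^2\mathcal T\Big).\end{aligned} \tag{2}$$

*Theorem 2: Let Assumption 1 hold and fix an admissible $\pi$. In the deterministic mode with small constant $\eta$, the matrices $\mathbf V$ converge to a limit $\mathbf V_\eta$, and*

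$$\lim_{\eta\to0}\frac{\|\mathbf V_\eta(\mathbf I-\mathbf J)\|_F^2}{M\eta^2E^2}=\mathcal C(\pi).$$

*The same holds for the mixed models $\mathbf X$, with $\mathbf Q\mathbf W$ in place of $\mathbf Q$ in (1).*

We make two observations.

- With $\eta=4\ln T/(\mu T)$ and $T$ large enough, the network terms in (2) are $\tilde O\big(L^2E^2(\mathcal C(\pi)+\sigma^2\mathcal T)/(\mu^4T^2)\big)$. The overlay enters nowhere else, not even in the condition on $\eta$.
- By Theorem 2, lower bounds on $\mathcal C$ limit the algorithm itself, and not only its analysis.

### C. Proofs

*1) Proof of Theorem 1:* The function $F_i=\frac1n\sum_{j\in\mathcal N_i}f_j$ is $\frac\mu2$-strongly convex and $\frac{3L}2$-smooth. Let $\partial F(\mathbf X)$ have columns $\nabla F_i(\mathbf x_i)$. Put $\mathbf X^*=\mathbf x^*\mathbf 1^T$, so that $\partial F(\mathbf X^*)=\mathbf S/n$. For a random matrix, write $|\mathbf Z|^2=\frac1M\mathbb E\|\mathbf Z\|_F^2$.

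In each round, decompose

$$\mathbf V=\mathbf X-\alpha\,\partial F(\mathbf X)+\mathbf B+\boldsymbol\Xi,$$

where $\boldsymbol\Xi$ is $\mathbf V$ minus its conditional mean at the start of the round. After $t$ local steps, a client has moved by at most $\frac32\eta tG$ in root mean square. Hence $|\mathbf B|\le\frac98\alpha L\eta(E-1)G$. The columns of $\boldsymbol\Xi$ are conditionally independent, each with second moment at most $\alpha^2\sigma^2$.

Define $\mathbf U_0=0$ and $\mathbf U_{r+1}=(\mathbf U_r-\alpha\mathbf S/n+\boldsymbol\Xi_r)(\mathbf W-\mathbf J)$. We have $|\sum_{l=1}^r(1-\gamma_k)^l|\le2/\gamma_k$, and the noise terms are orthogonal. Therefore

$$|\mathbf U_r|\le u:=2\alpha\sqrt{\mathcal C(\pi)}+\alpha\sigma\sqrt{\mathcal T}.$$

Since $\mathbf U_r\mathbf J=\mathbf S\mathbf J=0$, the matrix $\mathbf Y_r=\mathbf X_r-\mathbf X^*-\mathbf U_r$ satisfies

$$\mathbf Y_{r+1}=\big(\mathbf Y_r-\alpha[\partial F(\mathbf X^*+\mathbf Y_r+\mathbf U_r)-\partial F(\mathbf X^*)]+\mathbf B_r\big)\mathbf W+\boldsymbol\Xi_r\mathbf J.$$

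A gradient step of length $\alpha$ on $F_i$ contracts distances by $1-\alpha\mu/2$. So the first term has norm at most $(1-\frac{\alpha\mu}2)|\mathbf Y_r|+\frac32\alpha L\big(u+\eta(E-1)G\big)$. The second term is orthogonal to it and has squared norm at most $\alpha^2\sigma^2/M$. By convexity of the square,

$$|\mathbf Y_{r+1}|^2\le\Big(1-\frac{\alpha\mu}2\Big)|\mathbf Y_r|^2+\frac{9\alpha L^2}{2\mu}\big(u+\eta(E-1)G\big)^2+\frac{\alpha^2\sigma^2}M.$$

Unrolling and using $|\mathbf X_r-\mathbf X^*|^2\le2|\mathbf Y_r|^2+2u^2$ gives (2). □

*2) Proof of Theorem 2:* For small $\eta$, the local map $\Psi:\mathbf X\mapsto\mathbf V$ contracts by $(1-\eta\mu/2)^E$. So the rounds converge to a unique fixed point $\mathbf X_\eta$.

On bounded sets, $\Psi(\mathbf X)=\mathbf X-\alpha\,\partial F(\mathbf X)+O(\eta^2)$. Since $\mathbf S(\mathbf Q\mathbf W+\mathbf I)=\mathbf S\mathbf Q$, the point $\mathbf X^\circ=\mathbf X^*-\alpha\mathbf S\mathbf Q\mathbf W/n$ satisfies $\Psi(\mathbf X^\circ)\mathbf W=\mathbf X^\circ+O(\eta^2)$. Contraction gives $\mathbf X_\eta=\mathbf X^*+O(\eta)$. Hence

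$$\mathbf V_\eta(\mathbf I-\mathbf W)=\Psi(\mathbf X_\eta)-\mathbf X_\eta=-\alpha\mathbf S/n+O(\eta^2).$$

Multiplying on the right by $\mathbf Q$, or by $\mathbf Q\mathbf W$, proves the two claims. □

## V. Limits of Client Assignment

### A. Lower and Upper Bounds

*Theorem 3: Let $\mathbf W$ be vertex-transitive and put $A_k=\min\{dk,N\}/\gamma_k^2$. Then*

$$\frac{G^2}{N^2}\max\Big\{\frac d8\sum_k\gamma_k^{-2},\ \frac1{432}\max_kkA_k\Big\}\ \le\ \mathcal C^*\ \le\ \frac{128G^2}{N^2}\sum_kA_k. \tag{3}$$

*The upper bound is achieved with $|N_i-n|\le2$ for all $i$.*

Theorem 3 has the following consequences.

- Since $\sum_kA_k\le(1+\ln M)\max_kkA_k$, the two sides differ by $O(\log M)$.
- For a uniformly random assignment with all $N_i=n$, the variance formula for random permutations gives

$$\mathbb E\,\mathcal C(\pi)=\frac{\sum_j\|\mathbf g_j\|^2}{N(N-1)}\sum_k\gamma_k^{-2}. \tag{4}$$

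- Compared with the worst case of (4), the upper bound damps the $k$-th slowest mode by a factor of order $\min\{dk/N,1\}$. When $d$ is of order $N$, no assignment improves on (4) by more than a constant in the worst case.

By scaling, we take $G=1$ and $\mathbf g_j\in\mathbb R^d$ in all remaining proofs.

### B. Proof of the Lower Bound

Choose counts $m_1,\dots,m_d$ with sum at most $N$. Give $m_a$ clients the basis vector $\mathbf e_a$ and the remaining clients the zero vector. Then subtract the mean and divide by $\sqrt2$. This yields a zero-sum family in the unit ball. For any assignment, row $a$ of $\sqrt2\,\mathbf S$ is

$$\boldsymbol\nu-\mathbf b,\qquad b_i=m_aN_i/N, \tag{5}$$

where $\nu_i$ counts the clients of type $a$ at PS $i$.

*1) One client of each type:* Let all $m_a=1$. Then $\boldsymbol\nu$ is a basis vector, and admissibility gives $\|\mathbf b-\mathbf 1/M\|_1\le\frac12$. All columns of $\mathbf Q$ have squared norm $\frac1M\sum_k\gamma_k^{-2}$, and $\mathbf Q\mathbf 1=0$. By the triangle inequality,

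$$\|\mathbf Q(\boldsymbol\nu-\mathbf b)\|^2\ge\frac1{4M}\sum_k\gamma_k^{-2}.$$

Summing over the $d$ rows gives the first lower bound. It also gives the second for $k\le17$, because then $kA_k\le17d\sum_l\gamma_l^{-2}$.

*2) Many clients of each type:* Let $k\ge18$, and set all $m_a$ equal to $m=\min\{\lfloor k/18\rfloor,\lfloor N/d\rfloor\}$. The matrix $\mathbf H=\exp(-(\mathbf I-\mathbf W)/\gamma_k)$ is nonnegative and doubly stochastic. Its diagonal entries equal $\operatorname{tr}\mathbf H/M\ge k/(3M)$. Since $\boldsymbol\nu$ is a nonnegative integer vector with sum $m$, and $b_i\le3m/(2M)$,

$$(\boldsymbol\nu-\mathbf b)^T\mathbf H(\boldsymbol\nu-\mathbf b)\ge\frac{mk}{3M}-\frac{3m^2}M\ge\frac{mk}{6M}.$$

Now $\boldsymbol\nu-\mathbf b\perp\mathbf 1$, and $e^{-z}\le z^{-2}$ for $z>0$. So the left side is at most $\gamma_k^2\|\mathbf Q(\boldsymbol\nu-\mathbf b)\|^2$. Summing over the rows and using $dm\ge\min\{dk,N\}/36$ gives $\mathcal C(\pi)\ge kA_k/(432N^2)$. □

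### C. Proof of the Upper Bound

A *fractional assignment* is an array $z_{ji}\ge0$ with $\sum_iz_{ji}=1$ for each client $j$. The load of PS $i$ is $\sum_jz_{ji}$. Put $\mathbf S(z)=\sum_{j,i}z_{ji}\mathbf g_j\mathbf e_i^T$, and let $\boldsymbol\Pi_k$ project onto the span of $\{\boldsymbol\phi_l:l>k\}$. The next lemma does not need transitivity.

*Lemma 1: (Rounding) Let $z$ be a fractional assignment. Let $\beta_0\ge\beta_1\ge\dots\ge0$ satisfy $\|\boldsymbol\Pi_k\mathbf Q(\mathbf e_i-\mathbf e_{i'})\|^2\le\beta_k$ whenever $z_{ji}z_{ji'}>0$ for some $j$. Then some integral assignment $\hat z$ within the support of $z$ changes each load by less than $3$ and satisfies*

$$\|(\mathbf S(\hat z)-\mathbf S(z))\mathbf Q\|_F^2\le2\sum_{a=1}^{4N}\beta_{\lfloor a/(8d)\rfloor}. \tag{6}$$

*Proof:* Suppose that $a>0$ entries currently lie strictly between $0$ and $1$, and put $k=\lfloor a/(8d)\rfloor$. Consider directions $v$ supported on these entries such that:

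1) the entries of each client sum to zero (at most $a/2$ equations);
2) the entries of each PS with at least four fractional entries sum to zero (at most $a/4$ equations);
3) $\mathbf S(v)\boldsymbol\phi_l=0$ for $l\le\min\{k,M-1\}$ (at most $a/8$ equations).

They form a space of dimension at least $a/8$. Fix a PS $i(j)$ in the initial support of each client. On this space,

$$\mathbf S(v)\mathbf Q=\sum_{j,i}v_{ji}\,\mathbf g_j\big(\boldsymbol\Pi_k\mathbf Q(\mathbf e_i-\mathbf e_{i(j)})\big)^T.$$

The right side defines a linear map on $\mathbb R^a$ with squared Hilbert–Schmidt norm at most $a\beta_k$. Hence the space contains a unit vector $v$ with $\|\mathbf S(v)\mathbf Q\|_F^2\le8\beta_k$.

Add $\xi v$ to the current assignment. Here $\xi$ has mean zero and takes the two extreme values that keep all entries in $[0,1]$. At least one more entry becomes integral, and we repeat until all are. A load changes only once its PS has at most three fractional entries, so it changes by less than $3$.

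Let $\Delta_a$ be the expectation of $\xi^2$ at the step with exactly $a$ fractional entries, counting zero if there is no such step. The potential $\sum z_{ji}(1-z_{ji})$ is at most $\min\{a/4,N\}$ when at most $a$ entries are fractional. Each step lowers it by $\mathbb E\xi^2$ in expectation. Thus $\sum_{a'\le a}\Delta_{a'}\le\min\{a/4,N\}$.

The increments are orthogonal, so the expected left side of (6) is at most $8\sum_a\beta_{\lfloor a/(8d)\rfloor}\Delta_a$. Summation by parts bounds this by the right side of (6). □

To finish the proof of Theorem 3, start from $z_{ji}=1/M$. Then $\mathbf S(z)=0$ and all loads equal $n$. Because functions of $\mathbf W$ have constant diagonal, we may take

$$\beta_k=\frac4M\sum_l\min\{\gamma_l^{-2},\gamma_{k+1}^{-2}\}=\frac4M\Big(k\gamma_{k+1}^{-2}+\sum_{l>k}\gamma_l^{-2}\Big)$$

for $k\le M-2$, and $\beta_k=0$ afterwards. In the sum over $a$ in (6), each of the two terms in parentheses gives $\gamma_l^{-2}$ a total weight of at most $\min\{8dl,4N\}$. Hence $\|\mathbf S(\hat z)\mathbf Q\|_F^2\le\frac{128}M\sum_lA_l$. The loads are within $2\le n/2$ of $n$, so $\hat z$ is admissible. □

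## VI. Impacts of the Overlay Topology

### A. The Critical Spectrum

The 2d-torus has $M=m^2$ PSes indexed by $\mathbb Z_m^2$, where $m\ge3$. Following the weight rule of [1], each PS gives weight $1/5$ to itself and to each neighbor. Then $\gamma_k=\Theta(k/M)$. For $d\le n$, every dyadic range of $k$ contributes equally to $\sum_kA_k$, so Theorem 3 leaves its full logarithmic gap. Both ends of that gap occur.

*Theorem 4: On the 2d-torus, if $n\ge128\ln(12M)$ and $1\le d\le N$, then*

$$\mathcal C^*=\Theta(G^2d/n^2).$$

*Theorem 5: For every $M=2^h$ with $h\ge1$, there is a vertex-transitive mixing matrix with $k/(2M)\le\gamma_k\le k/M$ such that, whenever $32\ln N\le d\le n$,*

$$\mathcal C^*=\Theta(G^2d\log M/n^2).$$

To prove Theorem 4, we first place the clients on a continuous torus, where there is no rounding error at coarse scales. We then round once, at the scale of a single PS.

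### B. Proof of Theorem 4

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$, $\iota=\sqrt{-1}$ and $\boldsymbol\Sigma=\sum_j\mathbf g_j\mathbf g_j^T$. We use one counting fact: if the nonzero points $\omega\in\mathbb Z^2$ are listed by increasing length, the $l$-th has $|\omega|^2\ge l/8$.

*Lemma 2: (Placement with suppressed low frequencies) For any $\mathbf g_1,\dots,\mathbf g_N$ in the unit ball, there are random points $y_1,\dots,y_N\in\mathbb T$ with the following properties.*

*(a) For every unit eigenvector $\mathbf u$ of $\boldsymbol\Sigma$ with eigenvalue $s>0$, and every $\omega\in\mathbb Z^2\setminus\{0\}$,*

$$\mathbb E\Big|\sum_j\langle\mathbf g_j,\mathbf u\rangle e^{\iota\omega\cdot y_j}\Big|^2\le C\min\{s,|\omega|^4/s\}. \tag{7}$$

*(b) For every continuous $w:\mathbb T\to[0,1]$ with mean $\bar w$, and every $|\theta|\le\frac14$,*

$$\mathbb E\exp\Big(\theta\sum_jw(y_j)\Big)\le\tfrac32\exp\big((\theta+2\theta^2)N\bar w\big).$$

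*Proof:* Each point will follow a Brownian motion. We correlate the motions so that their effects on the sums in (7) nearly cancel.

*Step 1: The correlation matrix.* Let $\psi(\zeta)=\zeta^{-3/4}e^{-\zeta/4}$, a decreasing function on $(0,\infty)$ with integral below $6$. For $\tau>0$ and $0<|\omega|^2\le N$, set

$$a_\omega(\tau)=\tau\,\psi(|\omega|^2\tau)/384,$$

extended continuously by $a_\omega(0)=0$. The counting fact gives $\sum_\omega a_\omega\le8\cdot6/384=\frac18$.

Given positions $y_1,\dots,y_N$, let $\boldsymbol\Phi$ be the matrix whose $j$-th column stacks the blocks $\sqrt{a_\omega}\,e^{\iota\omega\cdot y_j}\mathbf g_j$. Its columns have squared norm at most $\frac18$. The matrix $\boldsymbol\Phi^*\boldsymbol\Phi$ is real, because $a_\omega=a_{-\omega}$.

Put $\mathbf R=(\mathbf I+\boldsymbol\Phi^*\boldsymbol\Phi)^{-1}$. Then $0\preceq\mathbf R\preceq\mathbf I$ and $R_{jj}\ge1/(\mathbf R^{-1})_{jj}\ge\frac89$. Let $\circ$ denote the entrywise product. Since $(\mathbf R^2)_{jj}\le R_{jj}$, row $j$ of $\mathbf I-\mathbf R\circ\mathbf R$ has absolute sum at most

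$$(1-R_{jj}^2)+(R_{jj}-R_{jj}^2)=(1-R_{jj})(1+2R_{jj})\le\tfrac13.$$

By the Neumann series, $\boldsymbol\delta=(\mathbf R\circ\mathbf R)^{-1}\mathbf 1$ has entries in $[\frac12,\frac32]$. So $\mathbf A=\mathbf R\operatorname{diag}(\boldsymbol\delta)\mathbf R$ satisfies

$$A_{jj}=1,\qquad0\preceq\mathbf A\preceq\tfrac32\mathbf R^2\preceq\tfrac32\mathbf I. \tag{8}$$

*Step 2: The process.* Let $P_t$ be the semigroup of standard Brownian motion on $\mathbb T$. Fix $t_*\ge2\ln N$ so large that $\|P_{t_*}w-\bar w\|_\infty\le1/N$ for all $w$ as in (b). Start from independent uniform positions. For the two coordinates $c=1,2$, solve

$$dy^{(c)}=\mathbf R\operatorname{diag}(\boldsymbol\delta)^{1/2}dB^{(c)},\qquad0\le t\le t_*.$$

Here $B^{(1)},B^{(2)}$ are independent Brownian motions in $\mathbb R^N$. The coefficients are evaluated at the current positions and at $\tau=t_*-t$. They are continuous in time and uniformly Lipschitz in position, so a solution exists. The output is $y_j(t_*)$.

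By (8) and Lévy's characterization, each $y_j$ is a standard Brownian motion. It is therefore uniform at every time. For smooth vector-valued functions $h_j$ with means $\bar h_j$, we claim that

$$\mathbb E\Big\|\sum_j\big(h_j(y_j(t))-\bar h_j\big)\Big\|^2\le\frac32\sum_j\mathbb E\|h_j(y_j(t))\|^2. \tag{9}$$

Indeed, consider the martingales $P_{t-t'}h_j(y_j(t'))$ for $0\le t'\le t$. Their initial values are independent. By (8), the quadratic variation of their sum is at most $\frac32$ times the sum of their quadratic variations. The variance of the sum is thus at most $\frac32$ times the sum of the variances, which proves (9).

*Step 3: Proof of (a).* Inequality (9) bounds the left side of (7) by $\frac32s$. Since $s\le N$, it remains to prove the bound $C|\omega|^4/s$ for $|\omega|^2\le N$.

Fix $t<t_*$ and put $\lambda=sa_\omega$. Let $\mathbf v$ be the unit vector with $\mathbf u$ in block $\omega$ and zero elsewhere. Then

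$$\boldsymbol\Phi^*\mathbf v=\sqrt{a_\omega}\,\mathbf q,\qquad q_j=\langle\mathbf g_j,\mathbf u\rangle e^{-\iota\omega\cdot y_j},\qquad\|\boldsymbol\Phi^*\mathbf v\|^2=\lambda.$$

The vector $\boldsymbol\Phi\boldsymbol\Phi^*\mathbf v$ is a sum of functions of single positions. The positions are uniform and $\boldsymbol\Sigma\mathbf u=s\mathbf u$, so its mean is $\lambda\mathbf v$. By (9),

$$\mathbb E\|\boldsymbol\Phi\boldsymbol\Phi^*\mathbf v-\lambda\mathbf v\|^2\le\tfrac3{16}\lambda.$$

Now write

$$\lambda\mathbf R\boldsymbol\Phi^*\mathbf v=(\mathbf R\boldsymbol\Phi^*\boldsymbol\Phi)\boldsymbol\Phi^*\mathbf v-\mathbf R\boldsymbol\Phi^*(\boldsymbol\Phi\boldsymbol\Phi^*\mathbf v-\lambda\mathbf v).$$

The singular value decomposition gives $\|\mathbf R\boldsymbol\Phi^*\boldsymbol\Phi\|_2\le1$ and $\|\mathbf R\boldsymbol\Phi^*\|_2\le\frac12$. Hence $\mathbb E\|\mathbf R\boldsymbol\Phi^*\mathbf v\|^2\le(1+\sqrt3/8)^2/\lambda\le2/\lambda$. By (8),

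$$\mathbb E\,\mathbf q^*\mathbf A\mathbf q\le\frac{3}{s\,a_\omega(\tau)^2}. \tag{10}$$

The process $Z=e^{-|\omega|^2\tau/2}\sum_jq_j$ is a martingale. Apply the Itô isometry, then (10), and substitute $\zeta=|\omega|^2\tau$:

$$\begin{aligned}\mathbb E|Z(t_*)|^2&=se^{-|\omega|^2t_*}+\int_0^{t_*}|\omega|^2e^{-|\omega|^2\tau}\,\mathbb E\,\mathbf q^*\mathbf A\mathbf q\;d\tau\\&\le\frac1s+\frac{C|\omega|^4}s\int_0^\infty\zeta^{-1/2}e^{-\zeta/2}d\zeta.\end{aligned}$$

The last integral is finite, and $Z(t_*)$ is the conjugate of the sum in (7). This proves (a).

*Step 4: Proof of (b).* Let $\rho_j(t)=P_{t_*-t}w(y_j(t))$, a martingale in $[0,1]$. Put

$$\Lambda=\sum_j\big(\theta\rho_j+2\theta^2\rho_j(1-\rho_j)\big).$$

In $d\Lambda$, the coefficient of $d\rho_j$ has absolute value at most $\frac32|\theta|$, and the drift is $-2\theta^2\sum_jd\langle\rho_j\rangle$. By (8), $\frac12d\langle\Lambda\rangle\le\frac{27}{16}\theta^2\sum_jd\langle\rho_j\rangle$. So the bounded process $e^\Lambda$ is a supermartingale. Finally, $\Lambda(t_*)\ge\theta\sum_jw(y_j)$, while $\Lambda(0)\le(\theta+2\theta^2)N\bar w+\frac38$ and $e^{3/8}<\frac32$. □

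We now turn these positions into an assignment.

*1) A fractional assignment:* Let $b$ be the convolution of three copies of the indicator of $[-\frac12,\frac12]$. For $i\in\mathbb Z_m^2$, define

$$w_i(y)=\prod_{c=1}^2\ \sum_{l\equiv i_c\ (\mathrm{mod}\ m)}b\Big(\frac{my^{(c)}}{2\pi}-l\Big).$$

These functions are nonnegative, sum to one, and have mean $1/M$. Thus $z_{ji}=w_i(y_j)$ is a fractional assignment in which each client is confined to a $3\times3$ block of PSes.

Let $\Omega=\mathbb Z^2\cap(-m/2,m/2]^2$. The character with frequency $\omega\in\Omega$ is an eigenvector of $\mathbf I-\mathbf W$, with eigenvalue

$$\gamma(\omega)=\frac45\sum_{c=1}^2\sin^2\frac{\pi\omega_c}m\ge\frac{16|\omega|^2}{5M}. \tag{11}$$

With $\operatorname{sinc}x=\sin x/x$, Poisson summation gives

$$\sum_iw_i(y)e^{2\pi\iota\omega\cdot i/m}=\sum_{r\in\mathbb Z^2}\kappa_{\omega+mr}\,e^{\iota(\omega+mr)\cdot y},\qquad\kappa_\omega=\prod_c\operatorname{sinc}^3\frac{\pi\omega_c}m.$$

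Put $[r]=\max\{1,|r_1|\}\max\{1,|r_2|\}$. For $\omega\in\Omega$ and $r\ne0$,

$$|\kappa_{\omega+mr}|\le(2|\omega|/m)^2[r]^{-3},\qquad|\omega+mr|\le3m[r].$$

Use (7) for the term $r=0$, and its consequence $C|\omega+mr|^2$ for the other terms. Since $\sum_r[r]^{-2}<\infty$, Minkowski's inequality gives, for $\omega\in\Omega\setminus\{0\}$,

$$\mathbb E\Big|\sum_i(\mathbf u^T\mathbf S(z))_i\,e^{2\pi\iota\omega\cdot i/m}\Big|^2\le C\Big(\min\Big\{s,\frac{|\omega|^4}s\Big\}+\frac{|\omega|^4}M\Big).$$

By Parseval's identity, (11) and the counting fact,

$$\mathbb E\|\mathbf u^T\mathbf S(z)\mathbf Q\|^2\le CM\Big(1+\sum_{l\ge1}\min\Big\{\frac{64s}{l^2},\frac1s\Big\}\Big)\le CM,$$

because the sum is at most $16$. Summing over the at most $d$ eigenvectors with $s>0$ yields $\mathbb E\|\mathbf S(z)\mathbf Q\|_F^2\le CdM$.

*2) Loads:* Apply Lemma 2(b) with $\theta=\pm\frac1{16}$. A given load differs from $n$ by more than $n/4$ with probability at most $3e^{-n/128}\le1/(4M)$. By the union bound and Markov's inequality, some outcome has all loads within $n/4$ of $n$ and $\|\mathbf S(z)\mathbf Q\|_F^2\le CdM$. Fix this outcome.

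*3) Rounding:* If $i$ and $i'$ lie in one $3\times3$ block, then $|1-e^{2\pi\iota\omega\cdot(i-i')/m}|^2\le C\gamma(\omega)$ by (11). So Lemma 1 applies with

$$\beta_k=\frac CM\sum_l\min\{\gamma_l^{-1},\gamma_{k+1}^{-1}\}$$

for $k\le M-2$, and $\beta_k=0$ afterwards. By (11) and the counting fact, $\gamma_l\ge2l/(5M)$. The right side of (6) is therefore at most

$$16d\sum_k\beta_k\le\frac{Cd}M\sum_l\frac l{\gamma_l}\le CdM.$$

The rounded loads are within $n/4+3\le n/2$ of $n$. The rounded assignment is thus admissible and has $\mathcal C(\pi)\le Cd/n^2$.

The matching lower bound is the first one in (3), since $\gamma_1=O(1/M)$. □

### C. Proof of Theorem 5

For $0\le t\le h$, divide the PSes into $2^t$ consecutive blocks of equal size. Let $\mathbf P_t$ average within these blocks, and define

$$\mathbf W=\frac1{2M-1}\sum_{t=0}^h2^t\mathbf P_t.$$

This mixing matrix is vertex-transitive. On the range of $\mathbf P_t-\mathbf P_{t-1}$, which has dimension $2^{t-1}$, the eigenvalue of $\mathbf I-\mathbf W$ is $(2^t-1)/(2M-1)$. This gives the stated bounds on $\gamma_k$, and Theorem 3 gives the upper bound on $\mathcal C^*$. Moreover,

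$$\mathbf Q^2\succeq4M^2\sum_{t=1}^h4^{-t}(\mathbf P_t-\mathbf P_{t-1})\succeq3M^2\sum_{t=1}^h4^{-t}(\mathbf P_t-\mathbf J).$$

Suppose that in every block of every level $t\ge1$, the sum of the client gradients has squared norm at least $\Delta$. Then $\|\mathbf S\mathbf P_t\|_F^2\ge4^t\Delta/M$, and hence

$$\mathcal C(\pi)\ge3h\Delta/n^2. \tag{12}$$

We construct a family for which $\Delta=d/1024$ under every admissible assignment. Use the family of Sec. V-B, with the counts $m_a$ drawn independently and uniformly from $\{1,\dots,I\}$, where $I=\lfloor N/d\rfloor\ge M$.

Let $D(\cdot)$ denote the distance to the nearest integer. By admissibility, a block holds $\theta N$ clients for some $\theta\in[\frac1{2M},\frac34]$. By (5), coordinate $a$ of its gradient sum has absolute value at least $D(m_a\theta)/\sqrt2$.

Fix such a $\theta$, so that $D(\theta)\ge1/(2M)$. The least integer $l$ with $lD(\theta)\ge\frac14$ satisfies $l\le M/2\le I/2$ and $D(l\theta)\ge\frac14$. In each pair $\{v,v+l\}\subseteq\{1,\dots,I\}$, at least one member $v'$ therefore has $D(v'\theta)\ge\frac18$. There are at least $I/2$ pairs, and each integer lies in at most two. So $D(m_a\theta)\ge\frac18$ with probability at least $\frac14$.

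By the Chernoff bound, this holds for at least $d/8$ indices $a$, except with probability $e^{-d/32}\le1/N$. There are fewer than $N$ possible values of $\theta$, so one choice of counts works for all of them. For that choice, (12) holds with $\Delta=d/1024$. □

### D. Case Study

Table I compares the three vertex-transitive topologies of [1]. On the ring with weights $1/3$, we have $\gamma_k=\Theta(k^2/M^2)$. On the complete graph, $\gamma_k=1$. In both cases the two sides of (3) have the same order.

**TABLE I.** Order of the C2C coefficient in units of $G^2$, for $d\le n$. The last entry for the torus assumes $n\ge128\ln(12M)$.

| Topology | Worst assignment ($1/p^2$) | Random assignment | Best bound of the form $\zeta^2/p^2$ | Best assignment |
|---|---|---|---|---|
| Complete | $1$ | $1/n$ | $d/n^2$ | $d/n^2$ |
| 2d-torus | $M^2$ | $M/n$ | $dM^2/n^2$ | $d/n^2$ |
| Ring | $M^4$ | $M^3/n$ | $dM^4/n^2$ | $dM^2/n^2$ |

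*1) Comparison of bounds:* The worst case is attained by gradients that vary along the slowest cosine mode. The random case follows from (4).

The heterogeneity used in [3], [4] is $\zeta^2=\|\mathbf S\|_F^2/(Mn^2)$. By Theorem 3 with $\mathbf W=\mathbf J$, its smallest guaranteed value is $\Theta(G^2d/n^2)$. So even with $\zeta^2$ minimized, the bound $\zeta^2/p^2$ exceeds the optimum by a factor of order $M^2$ on the ring and the torus.

*2) Convergence on the torus:* Here $\mathcal T=O(\log M)$. Under the assignment of Theorem 4, the quantity $\mathcal C(\pi)+\sigma^2\mathcal T$ in (2) is $O\big(G^2(d/n^2+\log M/K)\big)$. Its only dependence on $M$ comes from sampling noise.

*3) Mixed models:* The first argument in Sec. V-B applies unchanged to $\mathbf Q\mathbf W$, with $(1-\gamma_k)^2/\gamma_k^2$ in place of $\gamma_k^{-2}$. Thus the lower bounds for large rings and tori also hold after mixing.

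*4) Label skew:* Suppose that $f_j=\sum_ah_{ja}\ell_a$, where $\ell_1,\dots,\ell_d$ are class losses and $\mathbf h_j$ is the label histogram of client $j$. Then $\mathbf g_j=\mathbf D(\mathbf h_j-\bar{\mathbf h})$, where $\bar{\mathbf h}$ is the mean histogram and $\mathbf D$ has columns $\nabla\ell_a(\mathbf x^*)$. Applying our constructions to the centered histograms gives the upper bounds with $G$ replaced by $\sqrt2\|\mathbf D\|_2$. In this case the assignment does not require $\mathbf x^*$.

## VII. Conclusion

We determined how far client assignment can lower the C2C term of P-FedAvg on vertex-transitive overlays, up to a logarithm. The bounds are tight for the ring and the complete graph. They are also tight for the 2d-torus with $\Omega(\log M)$ clients per PS, where the optimal coefficient does not grow with the number of PSes. A hierarchical overlay shows that the order of the eigenvalues alone cannot explain this.

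The torus result is an existence theorem with large constants, and we report no experiments. Tight bounds for the balanced tree and the barbell remain open, as does the torus with exactly equal loads.
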